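# Minimax Recovery of Individual Curves and Their Partial Derivatives for Gaussian Function-Valued Processes under Nested Sampling

Claude

*Autonomous unpublished manuscript*

We consider $n$ independent copies of a function-valued process, each observed at $M\ge2$ random visit times with $L\ge2$ noisy measurements per visit. We ask how well a subject's curve at one of its visits, or a derivative of that curve, can be recovered in comparison with the oracle that knows the mean and covariance. We assume a Gaussian process with known mean-square smoothness of at least two in each argument, uniform designs, and Gaussian errors of known variance. For all $n$, $M$, and $L$, we determine the minimax excess risk up to constants, apart from a logarithmic factor at one critical derivative order. When visits are few relative to $L$ and the derivative order is subcritical, the rate passes through an $n^{-1/2}$ regime and then carries a polynomial penalty. Both effects disappear above the critical order. We also show that, for fixed $M$, the excess risk for the whole surface, including times between visits, is at least of order $\min(1,L/n)$.

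## 1. Introduction

In many longitudinal studies, each visit of a subject produces a curve. Such data are modelled by a function-valued process $X(s,t)$, where $t$ is the visit time [1, 2]. The sampling is nested: measurements are grouped within visits, and visits within subjects. Ma, Zhou, and Luo [3] set out to recover each subject's curves and their derivatives in $s$, allowing the numbers of visits and measurements to have any order relative to the sample size. They obtained convergence rates for the mean, the marginal covariance, its eigenfunctions, and their derivatives. They gave no rate for the recovered curves themselves.

For population quantities, the passage from sparse to dense sampling has been studied in depth [4–6], most recently in the minimax theory of Yan and Yao [7]. Less is known for individual curves. With sparse data they cannot be recovered consistently, and the natural target is their conditional expectation [8, 9]. For ordinary functional data, Dai et al. [10] and Gajardo et al. [11] bound the error of plug-in predictors. Their rates for estimated scores concern a fixed number of components, deteriorate as the number of measurements per curve becomes large, and come without lower bounds. Horiguchi et al. [12] obtain rates for the total risk of subject-specific functions in a two-level model. To our knowledge, the optimal accuracy relative to the oracle has not been determined for the nested model of [3].

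We determine it for Gaussian processes with uniform, balanced designs, under the assumptions in Section 3. The criterion is the empirical Bayes regret, as in the finite-dimensional work of Efron and Morris [13]. No eigengap, rank, or separability condition is imposed, and $n$, $M$, and $L$ are unrelated. The answer contains an effect specific to nesting. A subject with few, densely measured visits reveals only some of the latent directions that matter, and different subjects reveal different ones. This slows the learning of the oracle for curves and low derivatives, but not for high derivatives. We also prove that consistency at arbitrary sampling rates is impossible between visits.

The upper bound uses exponential weighting of Stein's unbiased risk estimate, following [14, 15]; our criterion is also a form of score matching [16]. The additional ingredients are a randomized approximation of a square root of the covariance, a reduction from curve recovery to denoising, and a separate treatment of each frequency band. The main lower bound adapts the van Trees argument [17].

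Section 2 describes the model and the estimators. Section 3 states the theorems and specializes them to sparse and dense designs. Section 4 discusses their scope. The Appendix contains the proofs.

## 2. Models and Estimation

### 2.1. Representations

Let $X_1,\dots,X_n$ be independent copies of a Gaussian process $X$ on $[0,1]^2$. We observe the design points and

$$Y_{iml}=X_i(S_{iml},T_{im})+\varepsilon_{iml},\qquad i\le n,\quad m\le M,\quad l\le L. \tag{1}$$

The error variance is known and scaled to one. Put $N=ML$ and $x=(s,t)$, and write

$$X(x)=\mu(x)+\langle B(x),z\rangle ,$$

where $B(x)\in\ell^2$ and $z$ has independent standard normal coordinates.

For one subject, stack the $N$ measurements in $Y$, write $\mu$ also for their mean vector, and let $Z$ have rows $B(x_j)$. Set

$$V=I+ZZ^\top,\qquad e=V^{-1}(Y-\mu). \tag{2}$$

The oracle $E\{X(x)\mid\text{data}\}$ takes the values $Y-e$ at the measurement points. By symmetry, we concentrate on the first visit of the first subject. Define

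$$X^\star(s)=E\{X_1(s,T_{11})\mid \text{data}\},\qquad 
\mathcal R_d(n,M,L)=\inf_{\hat g}\ \sup_{\mathcal P}\ E\|\hat g-\partial^dX^\star\|_2^2 . \tag{3}$$

Here $\|\cdot\|_2$ is the $L^2$ norm, the infimum is over all estimators, and $\mathcal P$ is the class in Assumption 1, with smoothness $\alpha$ in $s$ and $\beta$ in $t$. By orthogonality, the expectation in (3) is the risk of $\hat g$ for $\partial_s^dX_1(\cdot,T_{11})$ minus the risk of the oracle.

The rates involve

$$\gamma=\frac{\alpha\beta}{\alpha+\beta},\qquad \tau=\frac{2\gamma}{2\gamma+1},\qquad q=1-\frac d\alpha,\qquad \rho=\min\{L^{-2\alpha/(2\alpha+1)},N^{-\tau}\},$$

$$p=N\rho,\qquad D=\rho^{-1/(2\gamma)},\qquad 
\kappa=\frac Dp=\max\Big\{1,\frac{L^{\alpha/\{\beta(2\alpha+1)\}}}{M}\Big\}. \tag{4}$$

Informally, one subject reveals at most about $p$ latent directions, out of about $D$ that suitably placed visits could reveal. We also put

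$$\bar k=\max\{1,\min(\kappa,\sqrt{n/D})\},\qquad K(k)=\{n/(\rho k^2)\}^{1/(2\gamma+1)}.$$

### 2.2. Estimation

Let $\mathcal S_u$ be the space of piecewise polynomials of degree less than $\max(\alpha,\beta)$ on $u$ equal intervals, with $L^2$ projection $P_u$. Derivatives of its elements are taken piecewise. For $J=1,2,4,\dots$, let $\mathcal V_J=\mathcal S_{u(J)}\otimes\mathcal S_{v(J)}$, where $u(J)$ and $v(J)$ are the least powers of two that are at least $J^{\gamma/\alpha}$ and $J^{\gamma/\beta}$. These spaces are nested, and $\dim\mathcal V_J\le C_0J$ for an integer $C_0$. Let $\Pi_J$ be the projection on $\mathcal V_J$, with $\Pi_{1/2}=0$, and let $\phi_J$ be the vector of an orthonormal basis.

*Step 1. A prior on the mean and on a square root of the covariance.*

For $K\ge1$ and a small constant $\delta>0$, set

$$\lambda_J=\delta K^{-2\gamma-1}\min\{J/K,(K/J)^{3/2}\},\qquad 
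\Gamma_K(x,x')=\sum_J\lambda_J\phi_J(x)^\top\phi_J(x').$$

Put $\bar\lambda_J=\delta J^{-2\gamma-1}$ for $J\le K$, and $\bar\lambda_J=\lambda_J$ otherwise. Under $\pi_{r,K}$, the matrices $c_J$, each with $r$ columns, have independent $N(0,\bar\lambda_J/r)$ entries. They define the $\mathbb R^r$-valued function $\sum_Jc_J^\top\phi_J$.

A candidate is a pair $\theta=(\mu',B')$. Under the prior $\pi$, the function $\mu'$ is drawn from $\pi_{1,K_\mu}$ with $K_\mu=(nN)^{1/(2\gamma+1)}$. Independently, $B'$ is a concatenation of independent blocks drawn from $\pi_{r_b,K_b}$. With a large constant $C_1$, we use two systems of blocks.

* **Type I**, for $n\ge D$ and $1\le k\le\bar k$: one block, with $r=\lceil C_1kp\rceil$ and $K=K(k)$.
* **Type II**, for $n\ge\kappa^2D$: let $J_*=(nN^2)^{1/(4\gamma+3)}$, so that $J_*\ge D$. For each power of two $J\in(D/2,J_*]$, take a block with $r=C_0J$ and $K=K_J:=J_*(J_*/J)^{(2\gamma+2)/(2\gamma+1)}$. Add a last block with $r=\lceil C_1J_*\rceil$ and $K=J_*$.

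*Step 2. Estimation at the measurement points.*

For each subject, let $\Lambda$ be the $N\times N$ matrix of the kernel $\sum_b\Gamma_{K_b}$ at its design points. Let $\bar\Lambda$ be $\Lambda$ with its eigenvalues truncated at $1/2$. If $Z'$ has rows $B'(x_j)$, put

$$\Omega_\theta=(I-\bar\Lambda+Z'Z'^\top)^{-1},\qquad e_\theta=\Omega_\theta(Y-\mu').$$

Stack these over subjects. For an orthogonal projection $Q$ of $\mathbb R^{nN}$ that depends only on the design, define

$$\mathcal L_\theta=\|Qe_\theta\|^2-2\operatorname{tr}(Q\Omega_\theta),\qquad d\hat\pi\propto \exp(-\mathcal L_\theta/40)\,d\pi,\qquad \hat e=\int e_\theta\,d\hat\pi . \tag{5}$$

The *basic estimator* uses $Q=I$, with Type I blocks and $k=\bar k$ if $D<n\le\kappa^2D$, and with Type II blocks if $n>\kappa^2D$. If $n\le D$, it is instead $\hat e=(I-H)Y$, subject by subject. Here $H$ is the least squares projection on $\mathcal V_J$ with $J\asymp D$ if $\kappa=1$, and the visitwise least squares projection on $\mathcal S_u$ with $u\asymp L^{1/(2\alpha+1)}$ if $\kappa>1$.

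We also use $Q=Q_u$, which removes from each visit its least squares fit from $\mathcal S_u$.

*Step 3. Recovery of the curve.*

Replace two measurements of the first visit by artificial ones and recompute the basic estimator. Its response reveals the conditional mean and covariance of the curve given the remaining data. A two-point update then gives the estimator $\hat X$ in (C.3).

*Step 4. Recovery of derivatives.*

Put $W_u=P_{2u}-P_u$. We estimate $\partial^dX^\star$ by

$$\hat g=\partial^d\Big(P_{u_-}\hat X+\sum_{u_-\le u<u_+}\hat w_u\Big), \tag{6}$$

where $u$ runs over powers of two and $\hat w_u$ estimates $W_uX^\star$. The limits $u_\pm$ and the band estimators $\hat w_u$ are specified in Appendix C.

## 3. Asymptotic Theory

Constants $c,C>0$ may change between occurrences. Unless stated otherwise, they depend only on $\alpha,\beta,R$, and $d$.

*Assumption 1.* The numbers $\alpha,\beta\ge2$ and $R>0$ are known, and $0\le d<\alpha$ is an integer. The class $\mathcal P$ consists of all Gaussian processes such that every map $s\mapsto X(s,t)$ has $C^\alpha$ norm at most $R$, and every map $t\mapsto X(s,t)$ has $C^\beta$ norm at most $R$. These maps take values in the Hilbert space of square integrable random variables. The $C^\alpha$ norm bounds the derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and the Hölder constant of order $\alpha-\lceil\alpha\rceil+1$ of the last one.

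*Assumption 2.* $M,L\ge2$, and the $T_{im}$ and $S_{iml}$ are independent and uniform on $[0,1]$.

*Assumption 3.* The errors are independent standard normal variables. The processes, the design, and the errors are mutually independent.

Define

$$\Psi_d=\Big\{\frac{\rho}{\max(n,D)}\Big\}^{\tau q}\max\{1,\bar k^{\,2\tau q-1}\},\qquad d^*=\frac{\alpha(2\gamma-1)}{4\gamma}. \tag{7}$$

Thus $2\tau q>1$ exactly when $d<d^*$, which always holds for $d=0$.

### 3.1. Convergence Rates at the Measurement Points

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(a) The basic estimator satisfies $E\|\hat e-e\|^2\le CnN\Psi_0$.*

*(b) Let $1<k\le\bar k$, and suppose that $u=K(k)^{\gamma/\alpha}$ is an integer not exceeding $L$. The estimator (5) with $Q=Q_u$ and Type I blocks satisfies*

$$E\|Q_u(\hat e-e)\|^2\le CnN\,u^{-2\alpha}/k .$$

### 3.2. Minimax Rates for Curves and Partial Derivatives

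The next two theorems are the main result.

**Theorem 2.** *Under Assumptions 1–3, for every $n\ge1$,*

$$\mathcal R_d\le C\Psi_d\quad\text{if }d\ne d^*,\qquad\qquad \mathcal R_d\le C\Psi_d\log^2(2\bar k)\quad\text{if }d=d^*.$$

**Theorem 3.** *Under Assumptions 1–3, for every $n\ge1$, we have $\mathcal R_d\ge c\Psi_d$.*

For $d<d^*$, these theorems give

$$\mathcal R_d\asymp
\begin{cases}
\rho^q, & n\le D,\\
\rho^q\sqrt{D/n}, & D\le n\le\kappa^2D,\\
\kappa^{2\tau q-1}(\rho/n)^{\tau q}, & n\ge\kappa^2D .
\end{cases} \tag{8}$$

For $d>d^*$, they give $\mathcal R_d\asymp\min\{\rho^q,(\rho/n)^{\tau q}\}$.

*Remark 1.* The usual sampling scenarios are special cases.

1. *Sparse in both $s$ and $t$.* If $M$ and $L$ are bounded, then $\mathcal R_d\asymp n^{-\tau q}$. This is the rate for a derivative of a bivariate function, although the oracle depends on a covariance with four arguments.

2. *Dense in $t$, and either sparse or dense in $s$.* If $M\ge L^{\alpha/\{\beta(2\alpha+1)\}}$, then $\kappa=1$ and $\mathcal R_d\asymp(N+nN^\tau)^{-\tau q}$. The numbers $M$ and $L$ enter only through their product.

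3. *Dense in $s$ and sparse in $t$.* If $\kappa\to\infty$ and $d<d^*$, all three regimes of (8) occur. For example, with $\alpha=\beta=2$ and $M\le L^{1/5}$,
$$\mathcal R_0\asymp\begin{cases}L^{-4/5},& n\le L^{2/5},\\ L^{-3/5}n^{-1/2},& L^{2/5}\le n\le L^{4/5}/M^2,\\ L^{-7/15}M^{-1/3}n^{-2/3},& n\ge L^{4/5}/M^2.\end{cases}$$
If $d>d^*$, the rate does not depend on $M$ as long as $\kappa>1$. With $\beta=2$, the first derivative is subcritical for $\alpha=4$ and supercritical for $\alpha=3$.

*Remark 2.* For every $d$, and along any sequence of designs, $\mathcal R_d(n,M,L)/\mathcal R_d(1,M,L)\to0$ if and only if $n/D\to\infty$. Hence

$$D=\max\big\{N^{1/(2\gamma+1)},\,L^{(\alpha+\beta)/\{\beta(2\alpha+1)\}}\big\}$$

is the number of subjects beyond which pooling improves the order of the minimax regret.

### 3.3. Recovery between Visits

Define $\mathcal R_d^{\rm surf}$ as in (3), with target $\partial_s^dE\{X_1(s,t)\mid\text{data}\}$ and loss integrated over $[0,1]^2$.

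**Theorem 4.** *Under Assumptions 1–3, there is $c_M>0$, depending also on $M$, such that*

$$\mathcal R_d^{\rm surf}\ge c_M\min(1,L/n).$$

*Remark 3.* Let $M$ be fixed and $L\ge n\to\infty$. By Theorem 2, the regret at the visits tends to zero. By Theorem 4, no estimator of the whole surface approaches the oracle uniformly over $\mathcal P$. The proof uses only two infinitely smooth processes of finite rank.

## 4. Related Issues

### 4.1. Tuning and Computation

The estimators use $\alpha$, $\beta$, $R$, and the error variance. They involve high-dimensional integrals, and we make no claim of computational efficiency or adaptation. We also do not claim that the marginal principal component estimator of [3] attains $\Psi_d$.

### 4.2. Remaining Questions

When $d=d^*$ and $\bar k\to\infty$, our bounds differ by a factor $\log^2(2\bar k)$. Theorem 4 is a lower bound only, and we do not determine the rate between visits. Unequal numbers of observations, nonuniform designs, and non-Gaussian processes are not covered.

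## Appendix

Appendix A gives five lemmas, and Appendices B–E prove Theorems 1–4. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. KL denotes Kullback–Leibler divergence.

## A. Technical Lemmas

Put $u_0=\rho^{-1/(2\alpha)}$ and $v_0=\rho^{-1/(2\beta)}$. The definitions give $\gamma\ge1$, $\Psi_0\ge1/(nN)$, and

$$D=u_0v_0,\qquad L\rho\le u_0\le p=ND^{-2\gamma}\le D. \tag{A.1}$$

If $\kappa>1$, then $u_0=L^{1/(2\alpha+1)}$, $p=Mu_0$, and $M\kappa=v_0\le L^{1/4}$. If $n\ge D$, $1\le k\le\bar k$, and $K=K(k)$, then

$$K\ge D,\qquad k\rho K/n=K^{-2\gamma}/k,\qquad K^{-2\gamma q}/k=(\rho/n)^{\tau q}k^{2\tau q-1}. \tag{A.2}$$

We use standard properties of piecewise polynomials. First, $\|\phi_J(x)\|^2\le CJ$, and $\|\partial^dg\|_2\le Cu^d\|g\|_2$ for $g\in\mathcal S_u$. Second, Taylor's theorem gives, for the Hilbert-valued function $F=(\mu,B)$ and with $P_u$ acting in $s$,

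$$\|F-\Pi_JF\|_\infty\le CJ^{-\gamma},\qquad \|\partial_s^j(F-P_uF)\|_\infty\le Cu^{j-\alpha}\quad(0\le j<\alpha). \tag{A.3}$$

Consequently, for every design, the projection $H$ of Step 2 satisfies

$$\operatorname{rank}H+\|(I-H)(\mu,Z)\|_F^2\le Cp,\qquad 
\|V^{-1/2}Z\|_F^2=\operatorname{tr}(I-V^{-1})\le Cp. \tag{A.4}$$

The second bound follows from the first because $I-V^{-1}$ is bounded by both $I$ and $V-I$. Both bounds also hold for subsets of a design.

Finally, let $\mathbf 1_j$ be the $j$th unit vector. For any positive definite $V$, let $V_{-j}^{-1}$ be the inverse of $V$ without its $j$th row and column, padded with zeros. Then

$$V^{-1}-V_{-j}^{-1}=\frac{V^{-1}\mathbf 1_j\mathbf 1_j^\top V^{-1}}{(V^{-1})_{jj}},\qquad (V^{-1})_{jj}\ge 1/V_{jj}. \tag{A.5}$$

**Lemma A.1.** *Conditionally on the design, for every probability measure $\nu$ on the candidates, the estimator (5) satisfies*

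$$E\|Q(\hat e-e)\|^2\le2\int E\|Q(e_\theta-e)\|^2\,d\nu+80\,\mathrm{KL}(\nu\|\pi).$$

*Proof.* Work with the stacked vectors and fix $\theta$. Put

$$U=Q(\Omega_\theta-V^{-1}),\qquad \Delta=Q(e_\theta-e),\qquad A=\langle\Delta,e\rangle-\operatorname{tr}U.$$

Then $\|U\|\le2$, the vector $\Delta$ is affine in $Y$ with linear part $U$, and $EA=0$. With $\mathcal L_*=\|Qe\|^2-2\operatorname{tr}(QV^{-1})$, we have $\mathcal L_\theta-\mathcal L_*=\|\Delta\|^2+2A$.

Let $a=1/10$. The substitution $y\mapsto y+a\Delta(y)$ in the Gaussian density gives

$$E\exp\{-a\langle\Delta,e\rangle-\tfrac12a^2\Delta^\top V^{-1}\Delta\}=1/\det(I+aU).$$

The power series of the logarithm gives $\log\det(I+aU)\ge a\operatorname{tr}U-a^2\|U\|_F^2$. Since $V\succeq I$, it follows that

$$E\exp\{-aA-\tfrac12a^2\|\Delta\|^2\}\le\exp(a^2\|U\|_F^2).$$

Also, $\Delta$ is Gaussian with covariance at least $UU^\top$, so

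$$E\exp(-2a^2\|\Delta\|^2)\le\det(I+4a^2UU^\top)^{-1/2}\le\exp(-a^2\|U\|_F^2).$$

By the Cauchy–Schwarz inequality,

$$E\exp\{\|\Delta\|^2/80-(\mathcal L_\theta-\mathcal L_*)/40\}\le1.$$

Integrate this over $\pi$. The inequality $\int f\,d\hat\pi-\mathrm{KL}(\hat\pi\|\pi)\le\log\int\exp(f)\,d\pi$ and Jensen's inequality yield

$$\tfrac1{80}E\int\|\Delta\|^2d\hat\pi\le E\Big\{\tfrac1{40}\int(\mathcal L_\theta-\mathcal L_*)\,d\hat\pi+\mathrm{KL}(\hat\pi\|\pi)\Big\}.$$

The measure $\hat\pi$ minimizes the expression in braces, so we may replace it there by $\nu$. Now use $EA=0$ and convexity of the squared norm. □

**Lemma A.2.** *Let $Z$ and $G$ be matrices of equal size, and let $0\preceq A\preceq I/2$. Put $V=I+ZZ^\top$ and $\Omega=\{I-A+(Z+G)(Z+G)^\top\}^{-1}$. Then, with an absolute constant,*

$$\|(\Omega-V^{-1})V^{1/2}\|_F\le C\big(\|V^{-1/2}ZG^\top\|_F+\|GG^\top-A\|_F\big).$$

*Proof.* We have $\|\Omega\|\le2$ and $\|\Omega(Z+G)\|\le\sqrt2$. With $\Theta=GG^\top-A$,

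$$(\Omega-V^{-1})V^{1/2}=-\Omega(GZ^\top+\Theta+ZG^\top)V^{-1/2}.$$

It therefore suffices to bound $\|\Omega ZG^\top\|_F$. Split the singular value decomposition as $G=G_1+G_2$, where $G_2$ contains the singular values larger than one. For such a singular value $\sigma$, with left singular vector $w$, we have $w^\top\Theta w\ge\sigma^2/2$. Hence $\|G_2\|_F\le\|G_2G_2^\top\|_F\le2\|\Theta\|_F$. This controls

$$\Omega ZG_2^\top=\Omega(Z+G)G_2^\top-\Omega G_2G_2^\top.$$

Next, $F=V^{-1/2}ZG_1^\top$ satisfies $\|F\|\le1$ and $\|F\|_F\le\|V^{-1/2}ZG^\top\|_F$. Moreover,

$$\Omega ZG_1^\top=\Omega V^{1/2}F=\Omega V^{-1/2}F+\{\Omega(Z+G)-\Omega G_1-\Omega G_2\}Z^\top V^{-1/2}F .$$

The Frobenius norm of the right side is at most $C\|F\|_F+2\|G_2\|_F$. □

Call $G$ an *$(r,K)$-perturbation* if its coefficient matrices $c_J$ have independent $N(0,\lambda_J/r)$ entries. Its $r$ coordinates are independent, each with covariance kernel $\Gamma_K/r$, and $\Gamma_K(x,x)\le C\delta K^{-2\gamma}$.

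**Lemma A.3.** *(a) Let $F$ be a random $\mathbb R^r$-valued function with $E\|(\Pi_J-\Pi_{J/2})F\|_2^2\le CJ^{-2\gamma}$ for all $J$, represented by the coefficients of these increments. If $G$ is an independent $(r,K)$-perturbation, the law of $F+G$ has divergence at most $CrK$ from $\pi_{r,K}$.*

*(b) For either system of blocks and $\delta$ small enough, $E\|\Lambda-\bar\Lambda\|_F^2\le CN^2K_{\min}^{-4\gamma-1}$, where $K_{\min}=\min_bK_b$.*

*Proof.* (a) Use convexity of the divergence and its formula for Gaussian laws. A level $J\le K$ contributes at most $CrJ\{1+\log(K/J)\}$. A level $J>K$ contributes at most $CrK(J/K)^{3/2-2\gamma}$. Sum over powers of two.

(b) Write $K=K_{\min}\ge D$ and $\Gamma=\sum_b\Gamma_{K_b}$. Each interval $[y,2y]$ contains at most two of the $K_b$. Summing geometric series shows that $\Gamma(x,x)\le C\delta K^{-2\gamma}$ and that $\Gamma$ has operator norm at most $C\delta K^{-2\gamma-1}$ on $L^2([0,1]^2)$. On a slice with fixed $t$, the kernel of $\Pi_J$ has operator norm at most $Cv(J)$. Thus the operator norm of $\Gamma$ on a slice is at most

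$$C\delta K^{-2\gamma-\gamma/\alpha}\le C\delta\rho/u_0\le1/(2L).$$

If $K>N$, then $\operatorname{tr}\Lambda\le1/2$ and $\Lambda=\bar\Lambda$. Suppose that $K\le N$. The quantity $\|\Lambda-\bar\Lambda\|_F^2=\operatorname{tr}(\Lambda-I/2)_+^2$ is the squared Frobenius distance from $\Lambda$ to $\{A:A\preceq I/2\}$. It is therefore at most the squared norm of the between-visit blocks plus $\sum_m\operatorname{tr}(\Lambda_{mm}-I/2)_+^2$.

The between-visit part has expectation at most $N^2\iint\Gamma^2\le CN^2K^{-4\gamma-1}$. Given the visit time, $\Lambda_{mm}$ is the Gram matrix of independent vectors $f_1,\dots,f_L$ with $\|f_l\|^2\le CK^{-2\gamma}$. It has the same nonzero spectrum as $\sum_lf_lf_l^\top$. The conditional mean of this sum is at most $I/2$, by the slice bound, and its variance in Frobenius norm is at most $CLK^{-4\gamma}$. The within-visit blocks thus contribute at most $CNK^{-4\gamma}\le CN^2K^{-4\gamma-1}$. □

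The next lemma supplies a rough approximation of the oracle when $n$ is large relative to $N$.

**Lemma A.4.** *Fix $c',C'>0$. Suppose that $n\ge3$, that $h\le h_0$ for a small constant $h_0$, and that $N^2h^{-3}\le C'n^{1/2-c'}$. From $\lfloor n/3\rfloor$ subjects one can construct a vector $\xi$ and a predictor $\tilde X(x)$, both affine in the measurements $Y$ of a further subject, which may be observed on any subset of its design. On an event of probability $1-O(n^{-j})$ for every $j$, the following hold conditionally on the training subjects and the design.*

*(i) There is a linear map $\zeta\mapsto b(\zeta)$ on the variables $\zeta=\zeta_0+\langle a,z\rangle$, not depending on the further subject's design, such that*

$$\|b(\zeta)\|^2\le E\zeta^2,\qquad E\{E(\zeta\mid Y)-b(\zeta)^\top\xi\}^2\le Ch^2E\zeta^2.$$

*(ii) $E[\tilde X(x)-E\{X(x)\mid Y\}]^2\le Ch^2$ for every $x$.*

*(iii) $E\|\xi\|^2+\sum_jE\|\xi-\xi_{-j}\|^2\le Cp$, where $\xi_{-j}$ omits measurement $j$.*

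*Unconditionally, $E\|\xi\|^4$ is bounded by a polynomial in $n$.*

*Proof.* Let $J$ be the least power of two with $NJ^{-2\gamma}\le h^2$, and put $\epsilon=h/(NJ)$. Let $\bar{\mathbf c}$ and $\Sigma$ be the mean and covariance of $\mathbf c=\int X\phi_J$. Write $x_{iml}=(S_{iml},T_{im})$. The statistics

$$Y_{i11}\phi_J(x_{i11}),\qquad Y_{i11}Y_{i21}\phi_J(x_{i11})\phi_J(x_{i21})^\top$$

are unbiased for $\bar{\mathbf c}$ and $E\mathbf c\mathbf c^\top$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, the errors of their averages have $L^j$ norms at most $C_jJ/\sqrt n$. Let $\tilde{\mathbf c}$ be the estimated mean, and let $\hat\Sigma$ be the positive part of the symmetrized covariance estimate. Since $J/(\epsilon\sqrt n)\le CN^2h^{-3}n^{-1/2}=O(n^{-c'})$, both errors are at most $\epsilon$ on an event of the stated probability.

Let $\Phi$ have rows $\phi_J(x_j)$, and define

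$$\tilde\Sigma=\hat\Sigma+\epsilon I,\qquad \tilde V=I+\Phi\tilde\Sigma\Phi^\top,\qquad \tilde e=\tilde V^{-1}(Y-\Phi\tilde{\mathbf c}),$$

$$\xi=(1,\tilde\Sigma^{1/2}\Phi^\top\tilde e),\qquad b(\zeta)=(\zeta_0,\tilde\Sigma^{-1/2}\operatorname{cov}(\mathbf c,\zeta)),\qquad \tilde X(x)=\phi_J(x)^\top(\tilde{\mathbf c}+\tilde\Sigma\Phi^\top\tilde e).$$

The bound $\|\xi\|\le1+\|Y-\Phi\tilde{\mathbf c}\|$ gives the last assertion of the lemma.

On the good event, $\Sigma\preceq\tilde\Sigma\preceq\Sigma+2\epsilon I$, which gives the bound on $\|b(\zeta)\|$. Let $Z_J$ have rows $\Pi_JB(x_j)$. The quantities $\|Z-Z_J\|_F$, $\|\Phi\tilde{\mathbf c}-\mu\|$, and $\epsilon\|\Phi\|_F^2$ are all at most $Ch$. Since $\Phi\Sigma\Phi^\top=Z_JZ_J^\top$ and $h_0$ is small,

$$\|V^{1/2}\tilde V^{-1}V^{1/2}-I\|\le Ch,\qquad E\|V^{1/2}(\tilde e-e)\|^2_{w}\le Ch^2\|w\|^2$$

for every fixed vector $w$, where $\|y\|_w=|w^\top y|$. Now

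$$b(\zeta)^\top\xi-E(\zeta\mid Y)=(Z_Ja)^\top(\tilde e-e)+\{(Z_J-Z)a\}^\top e,$$

and $\|V^{-1/2}Z_J\|\le C$. This proves (i).

For (ii), use (i) and the identity

$$\tilde X(x)-b(X(x))^\top\xi=\phi_J(x)^\top\tilde{\mathbf c}-\mu(x)+\{\Phi(\tilde\Sigma-\Sigma)\phi_J(x)+Z_J(\Pi_JB-B)(x)\}^\top\tilde e.$$

The constant term is $O(h)$, and so is the norm of $V^{-1/2}$ applied to the vector in braces.

For (iii), the argument for (A.4) gives $\operatorname{tr}(I-\tilde V^{-1})\le Cp$. Since $V\preceq2\tilde V$, this bounds $E\|\xi\|^2$ by $Cp$. Also $\tilde V_{jj}\le C$ and $E\tilde e_j^2\le C$. Hence (A.5) gives

$$\sum_jE\|\xi-\xi_{-j}\|^2\le C\|\tilde V^{-1}\Phi\tilde\Sigma^{1/2}\|_F^2\le C\operatorname{tr}(I-\tilde V^{-1})\le Cp. \qquad\square$$

Let $\mathcal F$ be generated by all the data except $(S_{11l},Y_{11l})$, $l=1,2$. Put $m_0(s)=E\{X_1(s,T_{11})\mid\mathcal F\}$.

**Lemma A.5.** *There is an $\mathcal F$-measurable estimator $\tilde m$ such that $\sup_sE|\tilde m(s)-m_0(s)|^{104}\le C/(nN)$.*

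*Proof.* For bounded $nN$, take $\tilde m=0$. If $N\le n^{1/12}$, apply Lemma A.4(ii) with $h=n^{-1/12}$, training on subjects other than the first, and truncate the predictor to $[-n,n]$. On the good event the untruncated error is conditionally Gaussian, so its 104th moment is $O(h^{104})$. The truncation and the complementary event contribute $O(n^{-j})$ for every $j$.

If $N>n^{1/12}$, then $nN\le N^{13}$. By Jensen's inequality, it suffices to estimate $X_1(s,T_{11})$ with $L^{104}$ error $O(N^{-1/8})$. If $L\ge\sqrt N$, average the $\lceil\sqrt{L-2}\rceil$ remaining measurements of the first visit that are nearest to $s$. Otherwise, take the first measurement of each other visit, and average the $\lceil\sqrt{M-1}\rceil$ nearest to $(s,T_{11})$. The process is Gaussian and Lipschitz in mean square. The errors are therefore $O(L^{-1/4})$ and $O(M^{-1/4})$, respectively, in every $L^j$. □

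## B. Proof of Theorem 1

If $n\le D$, the oracle values $Y-e$ are conditional expectations of the signal. Jensen's inequality and (A.4) give $E\|(I-H)Y-e\|^2\le Cp=CN\Psi_0$ for each subject. From now on, let $n>D$. Conditionally on the design, we construct a measure $\nu$ for Lemma A.1.

*Splitting $B$ into blocks.* For Type I, the only block is $B$ itself. For Type II, let $\mathcal H_J\subset\ell^2$ be the span of the values of $\Pi_JB$. These spaces are nested, $\dim\mathcal H_J\le C_0J$, and every $B(x)$ is within $CJ^{-\gamma}$ of $\mathcal H_J$. The first block is the projection of $B$ on the first space $\mathcal H_J$ in the list. The following blocks are its projections on $\mathcal H_J\ominus\mathcal H_{J/2}$. Write these in orthonormal coordinates and pad them with zeros. The last block is the remainder.

By (A.4), the corresponding matrices satisfy $\|V^{-1/2}Z_b\|_F^2\le Cp_b$. Here $p_b=p$ for Type I. For Type II, $p_b=NJ^{-2\gamma}$ for block $J$, and $p_b=NJ_*^{-2\gamma}$ for the last block.

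*Compressing the last block.* In both types, denote the last block by $B_*$, with parameters $r_*$ and $p_*$. Replace it by $r_*^{-1/2}\Xi^\top B_*$, where $\Xi$ has $r_*$ columns of independent standard normal entries. Call the resulting function $B^\circ$, with matrices $Z^\circ$ and $V^\circ$.

The matrix $V^{-1/2}(V^\circ-V)V^{-1/2}$ equals $\hat\Sigma-\Sigma$, where $\hat\Sigma$ is the empirical second moment of $r_*$ independent $N(0,\Sigma)$ vectors, with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le Cp$. For such a matrix and $y\ge1$, Koltchinskii and Lounici [18] show that, with probability at least $1-\exp(-y)$,

$$\|\hat\Sigma-\Sigma\|\le C\Big\{\sqrt{(\operatorname{tr}\Sigma+y)/r_*}+(\operatorname{tr}\Sigma+y)/r_*\Big\}.$$

For Type II, $p+\log n\le CJ_*$. For Type I, $\log n\le Cp$, because $n\le D^3$ in part (a) and $n\le L^C$ in part (b). Take $y=\log(3n)$ and $C_1$ large. Then the event

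$$\tfrac12V\preceq V^\circ\preceq\tfrac32V\quad\text{for all $n$ subjects}$$

has probability at least $1/2$. Condition $\Xi$ on this event, which at most doubles nonnegative expectations.

Add an independent $(r_b,K_b)$-perturbation to each block of $B^\circ$, and a $(1,K_\mu)$-perturbation to $\mu$. Let $\nu$ be the law of the resulting candidate. By Lemma A.3(a),

$$\mathrm{KL}(\nu\|\pi)\le C\Big(K_\mu+\sum_br_bK_b\Big).$$

*Approximation error.* For one subject, with $Q$ denoting its diagonal block,

$$E\|Q(e_\theta-e)\|^2\le2\|Q\{(V^\circ)^{-1}-V^{-1}\}V^{1/2}\|_F^2+4\|\{\Omega_\theta-(V^\circ)^{-1}\}(V^\circ)^{1/2}\|_F^2+4\|\mu'-\mu\|^2 .$$

The last term has $\nu$-mean at most $CNK_\mu^{-2\gamma}=CK_\mu/n$. The matrix in the first term equals

$$-QV^{-1}Z_*\,(\Xi\Xi^\top/r_*-I)\,Z_*^\top V^{-1/2}\cdot V^{1/2}(V^\circ)^{-1}V^{1/2}.$$

Its last factor has norm at most two. Gaussian fourth moments give $E\|A(\Xi\Xi^\top/r_*-I)A'\|_F^2\le2\|A\|_F^2\|A'\|_F^2/r_*$. Thus the first term has $\nu$-mean at most $C\|QV^{-1}Z_*\|_F^2\,p_*/r_*$.

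For the second term, apply Lemma A.2 to $Z^\circ$, with $A=\bar\Lambda$ and with $G$ the matrix of perturbations. The columns $G_j$ are independent, centered, and Gaussian. They satisfy $EGG^\top=\Lambda$, and $E\|G_j\|^2\le CNK_b^{-2\gamma}/r_b$ in block $b$. Given $\Xi$,

$$E\|(V^\circ)^{-1/2}Z^\circ G^\top\|_F^2=\sum_j\|(V^\circ)^{-1/2}Z^\circ_j\|^2E\|G_j\|^2,\qquad E\|GG^\top-\Lambda\|_F^2\le3\sum_j(E\|G_j\|^2)^2 .$$

Every block satisfies $NK_b^{-2\gamma}\le p_b$. Averaging over $\Xi$ and the design, and using Lemmas A.1 and A.3(b), we obtain

$$\frac{E\|Q(\hat e-e)\|^2}{Cn}\le E\|QV^{-1}Z_*\|_F^2\frac{p_*}{r_*}+\sum_b\Big(NK_b^{-2\gamma}\frac{p_b}{r_b}+\frac{r_bK_b}n\Big)+N^2K_{\min}^{-4\gamma-1}+\frac{K_\mu}n . \tag{B.1}$$

The last term is $N(nN)^{-\tau}\le N(\rho/n)^\tau$, which by (A.2) is within both claimed bounds.

*Type I.* We have $\|QV^{-1}Z\|_F^2\le CNK^{-2\gamma}$. In part (a), this follows from $K=D$ and (A.4). In part (b), it follows from $V^{-1}Z=Z(I+Z^\top Z)^{-1}$ and $\|Q_uZ\|_F^2\le CNu^{-2\alpha}$. Also,

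$$p/r\le1/k,\qquad rK/n\le CNk\rho K/n,\qquad NK^{-2\gamma-1}\le p/D\le1/k .$$

By (A.2), the right side of (B.1) is at most $CNK^{-2\gamma}/k$. This proves (b), and also (a) for $n\le\kappa^2D$.

*Type II.* Multiply (B.1) by $n$. Block $J$ contributes at most $CJK_J=C(nN^2/J)^{1/(2\gamma+1)}$. The last block, the compression term, and the term involving $K_{\min}=J_*$ each contribute at most $CJ_*^2=C(nN^2/J_*)^{1/(2\gamma+1)}$. The sum is at most

$$C(nN^2/D)^{1/(2\gamma+1)}=CnN\kappa^{2\tau-1}(\rho/n)^\tau=CnN\Psi_0. \qquad\square$$

## C. Proof of Theorem 2

The estimators of Step 2 are equivariant under permutations of subjects, of visits within a subject, and of measurements within a visit. Hence all coordinates contribute equally to the errors in Theorem 1.

### C.1. Recovery of the Curve

Let $\Sigma_0(s,s')$ be the conditional covariance of $X_1(\cdot,T_{11})$ given $\mathcal F$. For $\mathbf s=(s_1,s_2)$, put $m_0(\mathbf s)=(m_0(s_1),m_0(s_2))$ and

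$$A(\mathbf s)=[I+\{\Sigma_0(s_j,s_l)\}_{j,l\le2}]^{-1},\qquad\text{so that}\qquad (1+2R^2)^{-1}I\preceq A(\mathbf s)\preceq I. \tag{C.1}$$

Let $\hat e(\mathbf s,y)$ and $e(\mathbf s,y)$ be the first two coordinates of the basic estimator and of $e$ when the two omitted measurements are set to $(s_1,y_1)$ and $(s_2,y_2)$. Given $\mathcal F$ and their locations, the actual measurements have law $N(m_0(\mathbf s),A(\mathbf s)^{-1})$. Since $e$ is minus the gradient of the log density,

$$e(\mathbf s,y)=A(\mathbf s)\{y-m_0(\mathbf s)\}.$$

Let $\mathcal Q=\tilde m(\mathbf s)+[-1,1]^2$, with $\tilde m$ from Lemma A.5. Choose $\hat A(\mathbf s)$ and $\hat m(\mathbf s)$ measurably to minimize

$$\int_{\mathcal Q}\|\hat e(\mathbf s,y)-A'(y-m')\|^2dy$$

over $m'\in\mathcal Q$ and symmetric $A'$ obeying the bounds in (C.1).

Suppose that $m_0(\mathbf s)\in\mathcal Q$. The true pair is then feasible, and equivalence of norms for affine maps on a square gives

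$$\|\hat A-A\|^2+\|\hat m-m_0\|^2\le C\int_{\mathcal Q}\|\hat e-e\|^2dy.$$

Moreover, the conditional density of the actual measurements is at least $c$ on $\mathcal Q$. If instead $m_0(\mathbf s)\notin\mathcal Q$, the left side is at most $C\sum_l|\tilde m(s_l)-m_0(s_l)|^{104}$. Theorem 1(a) and Lemma A.5 therefore give

$$E\int_{[0,1]^2}\big(\|\hat A-A\|^2+\|\hat m-m_0\|^2\big)d\mathbf s\le C\Psi_0 . \tag{C.2}$$

Gaussian conditioning yields $X^\star(s)=m_0(s)+\sum_{l\le2}\Sigma_0(s,S_{11l})e_{11l}$. Put $\hat\Sigma_0(s,s')=\{\hat A(s,s')^{-1}\}_{12}$ and

$$\hat X(s)=\int_0^1\hat m_1(s,s')\,ds'+\sum_{l\le2}\hat\Sigma_0(s,S_{11l})\hat e_{11l}. \tag{C.3}$$

The function $\hat\Sigma_0$ is bounded and $\mathcal F$-measurable. The two locations are uniform and independent of $\mathcal F$, and $E(e_{11l}^2\mid\mathcal F,S_{111},S_{112})\le1$. Thus (C.2) and Theorem 1(a) imply

$$E\|\hat X-X^\star\|_2^2\le C\Psi_0. \tag{C.4}$$

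### C.2. Reduction to Frequency Bands

By (A.3) and Jensen's inequality, $E\|\partial^d(X^\star-P_uX^\star)\|_2^2\le Cu^{2d-2\alpha}$. If $n\le D$, take $u_-=u_+\asymp u_0$ in (6). The risk is then at most $Cu_0^{2d}\rho=C\Psi_d$.

Let $n>D$. Take $u_-$ and $u_+$ to be the least powers of two that are at least $K(\bar k)^{\gamma/\alpha}$ and $K(1)^{\gamma/\alpha}$. Each power of two $u\in[u_-,u_+)$ equals $K(k_u)^{\gamma/\alpha}$ for some $k_u\in(1,\bar k]$. Such bands exist only if $\kappa>1$. We shall construct $\hat w_u\in\mathcal S_{2u}$ with

$$E\|\hat w_u-W_uX^\star\|_2^2\le Ca_u,\qquad a_u=u^{-2\alpha}/k_u . \tag{C.5}$$

Given (C.4) and (C.5), the triangle inequality and (A.2) bound the square root of the risk of (6) by

$$C\Big(u_-^d\Psi_0^{1/2}+\sum_uu^da_u^{1/2}+u_+^{d-\alpha}\Big)\le C(\rho/n)^{\tau q/2}\Big(\bar k^{\tau q-1/2}+\sum_uk_u^{\tau q-1/2}+1\Big).$$

The $k_u$ form a geometric sequence in $(1,\bar k]$ with a fixed ratio. This proves Theorem 2, including the case $d=d^*$.

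It remains to prove (C.5). Fix $u$, and write $k=k_u$ and $K=K(k)$. Let $\eta\in(0,1/4]$ be a small constant, chosen in Section C.4.

### C.3. Bands with $a_u\ge L^{-2\alpha(1-\eta)}$

In this case $u\le L^{1-\eta}$. Take a power of two $u'\in[2L^{1-\eta},4L^{1-\eta})$, and let $\mathcal A$ be the event that

$$\|g\|_2^2\le\frac2L\sum_lg(S_{11l})^2\quad\text{for all }g\in\mathcal S_{u'}.$$

Bernstein's inequality, applied to the entries of the Gram matrix on each interval, gives $P(\mathcal A^c)\le Cu'\exp(-cL/u')\le C/L$. Off $\mathcal A$, put $\hat w_u=0$. This costs at most $Cu^{-2\alpha}/L\le Ca_u$.

On $\mathcal A$, let $\mathcal I:\mathbb R^L\to\mathcal S_{u'}$ be the least squares fit. Put $\hat w_u=W_u\mathcal I(Y-\hat e)_{11}$, where $\hat e$ is the estimator of Theorem 1(b) and the subscript selects the first visit. We have $\|\mathcal Iy\|_2^2\le2\|y\|^2/L$ and $W_u\mathcal I=W_u\mathcal IQ_u$. Thus replacing $\hat e$ by $e$ costs at most $Ca_u$.

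The vector $(Y-e)_{11}$ contains the values of $X^\star$, and $\mathcal I$ reproduces $\mathcal S_{u'}$. By (A.3) and Jensen's inequality, conditionally on a design in $\mathcal A$,

$$E\|\mathcal I(Y-e)_{11}-X^\star\|_2^2\le C(u')^{-2\alpha}\le Ca_u.$$

This proves (C.5) for these bands.

### C.4. Bands with $a_u<L^{-2\alpha(1-\eta)}$

Put $\epsilon=u^{-\alpha}$ and $v=u^{\alpha/\beta}$, so that $K=uv$. Since $1/\tau\le2$ and $\rho\ge1/L$,

$$n=\rho k^2K^{2\gamma+1}\ge\rho a_u^{-1/\tau}\ge L^{(1-\eta)(2\alpha+1+\alpha/\beta)-1}.$$

At $\eta=0$, the exponent is at least $4+2/\beta$. This is strictly larger than the exponent in $(N\kappa)^4=L^{4+4\alpha/\{\beta(2\alpha+1)\}}$. We can therefore fix $\eta$ and $c'>0$ such that $(N\kappa)^2\le n^{1/2-c'}$. Lemma A.4 then applies with $h=h_0\kappa^{-1/2}$.

We also have $u^{2\alpha}\ge L^{11/4}$, $MN\le L^{3/2}$, $p\le Mu$, and $v\le u^{\alpha/2}$. Since $n=\rho k^2u^{2\alpha+1}v$, these bounds give

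$$N\epsilon^2\le1,\qquad (vp)^2/n\le1/k^2. \tag{C.6}$$

Train Lemma A.4 on subjects other than the first, and condition on them in the good event.

*A linear representation.* Let $\psi$ be the vector of an orthonormal basis of the range of $W_u$, so that $\|\psi(s)\|^2\le Cu$. Put $\zeta(t)=\int X(s,t)\psi(s)\,ds$. Then $E\|\zeta(t)\|^2\le C\epsilon^2$, and $\zeta$ has bounded mean-square $C^\beta$ norm by Bessel's inequality. The interpolation inequality for derivatives, on intervals of length $1/v$, gives

$$E\|\zeta'(t)\|^2\le C(v\epsilon+v^{1-\beta})^2\le Cv^2\epsilon^2.$$

Let $\varphi_0=1$ and $\varphi_j(t)=\sqrt2\cos(\pi jt)/\max(1,j/v)$ for $j\ge1$. The cosine expansion gives

$$\zeta(t)=\sum_j\zeta_j\varphi_j(t),\qquad \sum_jE\|\zeta_j\|^2\le C\epsilon^2,\qquad \|\varphi(t)\|^2\le Cv.$$

Now index a subject's measurements by $j\le N$, with visit times $T_j$. Let $\chi_j=\varphi(T_j)\otimes\xi_{-j}$, and let $\bar\zeta_j$ be the conditional expectation of $\zeta(T_j)$ given the subject's data without measurement $j$. Apply Lemma A.4(i) to each coordinate of $\zeta(T_j)$ and use the linearity of $b$. This yields a matrix $A_0$ with

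$$\|A_0\|_F\le C_2\epsilon,\qquad E\|A_0\chi_j-\bar\zeta_j\|^2\le C\epsilon^2/\kappa . \tag{C.7}$$

*Estimation of the matrix.* Take a further $n'=\lfloor n/3\rfloor$ subjects, again excluding the first. The averages

$$\hat F=\frac1{n'N}\sum_{i,j}\chi_{ij}\chi_{ij}^\top,\qquad \hat G=\frac1{n'N}\sum_{i,j}Y_{ij}\psi(S_{ij})\chi_{ij}^\top$$

are unbiased for $F=E\chi_j\chi_j^\top$ and $G=E\bar\zeta_j\chi_j^\top$. Let $\hat A$ minimize $\operatorname{tr}(A\hat FA^\top)-2\operatorname{tr}(A\hat G^\top)$ over $\|A\|_F\le C_2\epsilon$. Comparison with $A_0$ gives, for the first subject,

$$E\|\hat A\chi_1-\bar\zeta_1\|^2\le C\big(\epsilon^2/\kappa+\epsilon^2E\|\hat F-F\|_F+\epsilon E\|\hat G-G\|_F\big). \tag{C.8}$$

Every Gaussian vector $U$ satisfies $E\|U\|^4\le3(E\|U\|^2)^2$. Applying this given the design, together with Lemma A.4(iii) and (C.6), we get $E\|\hat F-F\|_F^2\le C(vp)^2/n\le C/k^2$.

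For $\hat G$, write the summands of one subject as $\zeta(T_j)\chi_j^\top+U_j$, where

$$U_j=\{Y_j\psi(S_j)-\zeta(T_j)\}\chi_j^\top .$$

Let $U_j^{(l)}$ be $U_j$ with measurement $l$ also omitted from $\xi$. Given the process, the visit times, and all measurements except the $j$th, both $U_j$ and $U_j^{(l)}$ have mean zero. Moreover, $U_j^{(l)}$ does not involve measurement $l$. Hence, for $j\ne l$,

$$E\langle U_j,U_l\rangle=E\langle U_j-U_j^{(l)},U_l-U_l^{(j)}\rangle .$$

The Gaussian moment bound and Lemma A.4(iii) now give

$$E\Big\|\sum_jU_j\Big\|_F^2\le\sum_jE\|U_j\|_F^2+\sum_{j\ne l}E\|U_j-U_j^{(l)}\|_F^2\le CNuvp .$$

The average of the terms $\zeta(T_j)\chi_j^\top$ has second moment at most $C\epsilon^2vp\le Cuvp/N$. Therefore

$$E\|\hat G-G\|_F^2\le Cuvp/(nN)=CK\rho/n=C\epsilon^2/k^2,$$

and the right side of (C.8) is at most $Ca_u$.

*Restoring the omitted measurement.* Put $\hat w_u=\psi^\top\hat A\chi_1$, where measurement 1 belongs to the first visit. By (A.5), omitting measurement $j$ changes the conditional expectation of $\langle a,z\rangle$ by a variable with second moment

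$$(V^{-1}Za)_j^2/(V^{-1})_{jj}.$$

The sum of these quantities over $j$ is at most $C\|a\|^2$. By symmetry among the $L$ measurements of the visit,

$$E\|\psi^\top\bar\zeta_1-W_uX^\star\|_2^2\le C\epsilon^2/L\le Ca_u.$$

Finally, $a_u\ge n^{-2}$. The exceptional event of Lemma A.4 is therefore negligible, by its fourth-moment bound and the Cauchy–Schwarz inequality. This proves (C.5) and completes the proof. □

## D. Proof of Theorem 3

It suffices to show that, for $n\ge D$, $1\le k\le\bar k$, and $K=K(k)$,

$$\mathcal R_d\ge cK^{-2\gamma q}/k . \tag{D.1}$$

Indeed, (A.2) with $k=1$ and $k=\bar k$ then proves the theorem for $n\ge D$. For $n<D$, use monotonicity of $\mathcal R_d$ in $n$ and the result at $\lceil D\rceil$.

*The processes.* Divide $[0,1]\times[0,1/2]$ into $\lceil u_0\rceil\times\lceil kp/u_0\rceil$ equal rectangles. Their number is $r\asymp kp$, and $kp/u_0\le v_0$. Divide $[0,1]\times[1/2,1]$ into $u\times v$ equal rectangles, where $u=\lceil K^{\gamma/\alpha}\rceil$ and $v=\lceil K^{\gamma/\beta}\rceil$.

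Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^2$. Let $f_j$ and $g_\ell$ be its rescaled copies on the lower and upper rectangles. For $\omega_\ell\in[-1,1]^r$ and $z\sim N(0,I_r)$, define

$$X(x)=a\sum_{j\le r}z_jf_j(x)+b\sum_\ell(\omega_\ell^\top z)g_\ell(x),\qquad a^2=c_1\rho,\quad b^2=c_2K^{-2\gamma}/r .$$

The supports are disjoint, so $X\in\mathcal P$ for small $c_1,c_2$. We fix $c_1$ first. Give the coordinates of all the $\omega_\ell$ independent priors with density $\cos^2(\pi y/2)$ on $[-1,1]$.

Fix an upper rectangle $\ell$, and condition on $T_{11}=t$ in its time interval. For $(s,t)$ in that rectangle,

$$\partial^dX^\star(s)=b\,\partial_s^dg_\ell(s,t)\,\zeta,\qquad \zeta=\omega_\ell^\top E(z\mid\omega,\text{data}),$$

where $z$ belongs to subject 1. We show that the Bayes risk for $\zeta$ is at least $cp$.

*The directions revealed by subject 1.* Let $w$ be the conditional expectation of $z$ given the design and the measurements of subject 1 in the lower half. It is a statistic, and $(w,z)$ is independent of $\omega$. Given the design, its coordinates are independent centered normal variables with variances $\sigma_j/(1+\sigma_j)$. Here $\sigma_j=a^2\sum_xf_j(x)^2$, summed over the subject's design points. Always $\sum_j\sigma_j\le a^2N\le p$.

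Since $M-1\ge M/2$, we have $E\sigma_j\asymp1/k$. Independence between visits gives

$$E\sigma_j^2\le(E\sigma_j)^2+a^2(1+L/u_0)E\sigma_j\le CE\sigma_j.$$

Hence $E\{\sigma_j/(1+\sigma_j)\}\ge(E\sigma_j)^2/E(\sigma_j+\sigma_j^2)\ge c/k$. We conclude that

$$cp\le E\|w\|^2\le p,\qquad E\{(w^\top z)^2\mid\text{design}\}\le4p^2. \tag{D.2}$$

*A van Trees argument in the direction $w$.* Let $\mathbf s_0$ be the gradient in $\omega_\ell$ of the log prior density, and let $\mathbf s_i$ be the corresponding gradient of the log likelihood of subject $i$. Put $\mathsf S=w^\top\sum_{i=0}^n\mathbf s_i$. The prior density vanishes on the boundary, so $E(\mathsf S\mid\text{data})=0$. Every estimator $\hat\zeta$ therefore satisfies

$$E(\hat\zeta-\zeta)^2\ge(E\zeta\mathsf S)^2/E\mathsf S^2 . \tag{D.3}$$

For the prior term, $E\omega_\ell\mathbf s_0^\top=-I$. Thus

$$E(\zeta\,w^\top\mathbf s_0)=-Ew^\top z=-E\|w\|^2,\qquad E(w^\top\mathbf s_0)^2\le\pi^2p.$$

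Let $\mathbf g_i$ be the vector of values of $g_\ell$ at the design of subject $i$. Fisher's identity gives $\mathbf s_1=b\,E(z\,\mathbf g_1^\top\varepsilon_1\mid\omega,\text{data})$. The errors in the upper half are independent of $(w,z)$. By (D.2) and (A.1),

$$E(w^\top\mathbf s_1)^2\le4b^2p^2E\|\mathbf g_1\|^2\le4b^2p^2(L/u+N/K)\le8c_2p^2/r .$$

Since $E\zeta^2\le r$, we obtain $|E(\zeta\,w^\top\mathbf s_1)|\le\sqrt{8c_2}\,p$.

For $i\ge2$, the scores are independent and centered given $\omega$ and the data of subject 1. They do not contribute to $E\zeta\mathsf S$. Thus $|E\zeta\mathsf S|\ge cp$ if $c_2$ is small enough.

The Gaussian Fisher information in direction $w$ is $\frac12\|V_i^{-1/2}\dot V_iV_i^{-1/2}\|_F^2$, where $\dot V_i=b(\mathbf g_iw^\top Z_i^\top+Z_iw\mathbf g_i^\top)$. Hence, for $i\ge2$,

$$E(w^\top\mathbf s_i)^2\le2b^2E\big(\|\mathbf g_i\|^2\|Z_iw\|^2\big).$$

Split $\|Z_iw\|^2$ according to the two halves of the square. A point in the lower half and a point in rectangle $\ell$ must belong to different visits. The lower half therefore contributes at most $(N/K)(Na^2/r)E\|w\|^2$ to the last expectation. Averaging over $\omega$ shows that the upper half contributes at most $(N/K)Nb^2E\|w\|^2$. Both $Na^2/r$ and $Nb^2$ are at most $C/k$. Therefore

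$$\sum_{i\ge2}E(w^\top\mathbf s_i)^2\le C\frac{nb^2N}{Kk}\,p\le C\frac{n}{\rho k^2K^{2\gamma+1}}\,p=Cp .$$

It follows that $E\mathsf S^2\le Cp$, and (D.3) gives Bayes risk at least $cp$. Integrating over $s$ and $t$, we obtain

$$\mathcal R_d\ge cp\,b^2\sum_\ell\iint(\partial_s^dg_\ell)^2\ge cp\,b^2u^{2d}\ge cK^{-2\gamma q}/k .$$

This is (D.1). □

## E. Proof of Theorem 4

We hide a weak signal behind a random polynomial, in the manner of Shamir's secret sharing [19]. Take smooth functions $g_0$ and $g_1$ such that $g_0$ is nonzero and supported in $[0,1/4]$, while $g_1=1$ on $[0,1/4]$ and $g_1=0$ on $[1/2,1]$. Let $U_0$ and $U_1$ be random polynomials of degrees $M-2$ and $M-1$. Their coefficients and a further variable $z$ are independent standard normal. With $b^2=1/\max(n,L)$, define

$$X_\pm(s,t)=a\exp(s)\big[z\{g_0(t)\pm bt^{M-1}\}+U_0(t)+g_1(t)U_1(t)\big].$$

Both processes belong to $\mathcal P$ for a small $a>0$ depending on $M$.

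*The sign is hard to learn.* If a subject has no visit in $[0,1/4]$, its data have the same law under both signs, by the substitution $z\mapsto-z$. Otherwise, relabel the visits so that $T_1\le1/4$, and put $f(t)=\prod_{m\ge2}(t-T_m)$. At every visit time,

$$t^{M-1}=\{t^{M-1}-f(t)\}+g_1(t)f(t).$$

The polynomial in braces has degree at most $M-2$. Given $z$, a change of sign is thus equivalent to shifting the coefficients of $U_0$ and $U_1$ by a vector of norm at most $C_Mb|z|$. The divergence for one subject is at most $C_Mb^2$.

The laws $P_\pm$ of the data of subjects $2,\dots,n$ therefore have divergence at most $C_M$. The Bretagnolle–Huber inequality gives

$$\int\min(dP_+,dP_-)\ge\tfrac12\exp\{-\mathrm{KL}(P_+\|P_-)\}\ge c_M. \tag{E.1}$$

*The oracle depends on the sign.* With probability at least $c_M$, all visits of subject 1 lie in $[1/2,1]$ and are at least $1/(4M)$ apart. Fix such a design. The data of subject 1 then have the same law under both signs. The two oracles differ by $2a\exp(s)g_0(t)\hat z$, where $\hat z=E_+(z\mid\text{data})$, and so do their $d$th derivatives in $s$.

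Form the visit averages $L^{-1}\sum_l\exp(-S_{1ml})Y_{1ml}$, and take their divided difference of order $M-1$ at the visit times. This removes $U_0$. Under the plus sign, it leaves $abz$ plus independent noise of variance at most $C_M/L$. Since $Lb^2\le1$, regression of $z$ on this statistic shows that $E\hat z^2\ge c_MLb^2$.

Condition on the data of subject 1 and apply the two-point bound with (E.1). Then average over those data. The mean of the two risks of any estimator is at least $c_MLb^2=c_M\min(1,L/n)$. □

## References

[1] K. Chen and H.-G. Müller, "Modeling repeated functional observations," *Journal of the American Statistical Association*, vol. 107, pp. 1599–1609, 2012.

[2] K. Chen, P. Delicado, and H.-G. Müller, "Modelling function-valued stochastic processes, with applications to fertility dynamics," *Journal of the Royal Statistical Society: Series B*, vol. 79, pp. 177–196, 2017.

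[3] Y. Ma, F. Zhou, and X. Luo, "Partial derivative estimation for underlying functional-valued process in a unified framework," *Journal of Applied Mathematics*, vol. 2020, Article ID 6086983, 2020.

[4] Y. Li and T. Hsing, "Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data," *The Annals of Statistics*, vol. 38, pp. 3321–3351, 2010.

[5] T. T. Cai and M. Yuan, "Optimal estimation of the mean function based on discretely sampled functional data: phase transition," *The Annals of Statistics*, vol. 39, pp. 2330–2355, 2011.

[6] X. Zhang and J.-L. Wang, "From sparse to dense functional data and beyond," *The Annals of Statistics*, vol. 44, pp. 2281–2321, 2016.

[7] S. Yan and F. Yao, "Functional principal component analysis: minimax optimality from sparse to dense designs and beyond," arXiv:2611.24228, 2026.

[8] F. Yao, H.-G. Müller, and J.-L. Wang, "Functional data analysis for sparse longitudinal data," *Journal of the American Statistical Association*, vol. 100, pp. 577–590, 2005.

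[9] B. Liu and H.-G. Müller, "Estimating derivatives for samples of sparsely observed functions, with application to online auction dynamics," *Journal of the American Statistical Association*, vol. 104, pp. 704–717, 2009.

[10] X. Dai, H.-G. Müller, and W. Tao, "Derivative principal component analysis for representing the time dynamics of longitudinal and functional data," *Statistica Sinica*, vol. 28, pp. 1583–1609, 2018.

[11] A. Gajardo, X. Dai, and H.-G. Müller, "Predictive distributions and the transition from sparse to dense functional data," arXiv:2109.02236.

[12] A. Horiguchi, L. Ma, and B. T. Szabó, "Sampling depth trade-off in function estimation under a two-level design," arXiv:2310.02968.

[13] B. Efron and C. Morris, "Empirical Bayes on vector observations: an extension of Stein's method," *Biometrika*, vol. 59, pp. 335–347, 1972.

[14] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Transactions on Information Theory*, vol. 52, pp. 3396–3410, 2006.

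[15] A. S. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *The Annals of Statistics*, vol. 40, pp. 2327–2355, 2012.

[16] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *Journal of Machine Learning Research*, vol. 6, pp. 695–709, 2005.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[18] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, vol. 23, pp. 110–133, 2017.

[19] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, pp. 612–613, 1979.
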